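\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\renewcommand{\proofname}{\normalfont\scshape Proof}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\I}{{\rm I}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\e}{{\rm e}}
\newcommand{\ii}{{\rm i}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf Exact Bahadur slopes of the Epps--Pulley test for normality in any dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bahadur efficiencies of the Epps--Pulley test and of its multivariate version, the BHEP test, have so far been computed from approximate slopes. We find the large deviation function of the test statistic and obtain the exact slope in every dimension, for every tuning parameter and at every absolutely continuous alternative, without moment conditions. Near the hypothesis the exact and the approximate slope are equivalent, and we identify the next term. In particular, the local efficiencies of Ebner and Henze \cite{EH} are exact ones. We also show that the test is Bahadur optimal at certain fixed alternatives. Finally, we derive sharp asymptotics of the exact slope for small and for large tuning parameters, where the approximate slope is too large by an unbounded factor.
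\end{abstract}

\noindent{\em Keywords: test for normality; empirical characteristic function; exact Bahadur slope; large deviations; estimated parameters.}

\section{Introduction}\label{sec:intro}

Our aim is to find the exact Bahadur slopes of the normality test of Epps and Pulley \cite{EP}, whose approximate slopes were computed by Ebner and Henze \cite{EH}. The method works in any dimension $d\ge1$. So let $X,X_1,X_2,\ldots$ be i.i.d.\ random vectors in $\R^d$ whose distribution $P$ has a Lebesgue density. The hypothesis $H_0$ states that $P$ belongs to the class $\mathcal N$ of non-degenerate normal laws, and every other such $P$ will be called an {\em alternative}. For $n\ge d+1$, let $\overline X_n$ be the sample mean and $S_n=n^{-1}\sum_{j}(X_j-\overline X_n)(X_j-\overline X_n)^\top$ the sample covariance matrix, which is invertible almost surely. With the scaled residuals $Y_{n,j}=S_n^{-1/2}(X_j-\overline X_n)$, the test rejects $H_0$ for large values of
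\[
T_{n,\beta}=n\int\Big|\frac1n\sum_{j=1}^n\e^{\ii t^\top Y_{n,j}}-\e^{-|t|^2/2}\Big|^2\varphi_\beta(t)\dd t .
\]
Here $\beta>0$ is a tuning parameter, $\varphi_\beta$ is the density of ${\rm N}(0,\beta^2\I)$, and $\I$ is the unit matrix.

The multivariate statistic is due to Baringhaus and Henze \cite{BH} and Henze and Zirkler \cite{HZ}. Cs\"org\H{o} \cite{CS} proved consistency without moment conditions, and Henze and Wagner \cite{HW} described the limit null distribution through a Gaussian process. For $d=1$ and finite variance, Ebner and Henze \cite{EH} obtained the approximate slope
\[
c^*_\beta(P)=b_\beta(P)/\lambda_\beta ,
\]
where $b_\beta(P)$ is the stochastic limit of $T_{n,\beta}/n$ and $\lambda_\beta$ is the largest eigenvalue of the covariance operator of that process. They compared it, at six close alternatives, with the approximate slopes that Milo\v{s}evi\'c et al.\ \cite{MNO} had found for five tests based on the empirical distribution function. Further efficiency results are in Tenreiro \cite{TE} and in Meintanis et al.\ \cite{MMO}, who also treat $d=2$. The eigenvalues are studied in \cite{EH2,EEHOR,GPT}.

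The approximate slope replaces the null distribution of the statistic by its limit, at arguments of order $n$ where the limit theorem says nothing. The exact slope needs large deviations, and the obstacle named in \cite{EH} and \cite{MNO} is the estimation of parameters. Without estimated parameters, U- and V-statistics are covered near the hypothesis by Nikitin and Ponikarov \cite{NP}. With an estimated scale, Nikitin and Tchirina \cite{NT} settled the Lilliefors test for exponentiality. For normality, the closest work is that of Arcones \cite{AR}. He bounded the slopes of the univariate Lilliefors and Cram\'er--von Mises tests by the two one-sided limits of an infimum over the dual of an Orlicz space. We are not aware of any exact slope for $T_{n,\beta}$.

Our main result (Theorem \ref{thm:main}) is that the exact slope exists at every alternative and equals
\[
c_\beta(P)=2f_\beta\big(b_\beta(P)\big),
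\]
where $f_\beta$ is the continuous function defined by the entropy problem \eqref{deff}. We have no closed form for $f_\beta$, but we determine its behaviour in three regimes. First, there is an explicit constant $\kappa_\beta\ge0$ such that
\[
c_\beta(P)=c_\beta^*(P)-\frac{\kappa_\beta}{3}\,c_\beta^*(P)^{3/2}+O\big(c_\beta^*(P)^2\big)\quad\text{as }c^*_\beta(P)\to0,
\]
uniformly in $P$. The other two regimes concern a fixed alternative. For example, let $d=1$, and let $X$ be standardized, with $0<|\E X^3|<\infty$ and a square integrable density $g$. Then
\[
c_\beta(P)\sim C\,|\E X^3|\,\beta\quad(\beta\to0),\qquad
c_\beta(P)\sim(2\pi)^{1/4}\|g-\varphi_1\|_2\,\frac{\log\beta}{\sqrt\beta}\quad(\beta\to\infty),
\]
where $C\approx0.739$, while $c^*_\beta(P)$ stays bounded away from zero in both limits.

The statistic is affine invariant. We therefore compute null probabilities $\PP_0$ under $\gamma:={\rm N}(0,\I)$, whose density is $\varphi:=\varphi_1$. Section \ref{sec:EBE} recalls exact Bahadur efficiency and fixes the notation. Section \ref{sec:limit} gives the almost sure limit of $T_{n,\beta}/n$, and Section \ref{sec:LD} contains the main theorem. Local slopes and optimal alternatives are the subject of Section \ref{sec:local}, and extreme values of $\beta$ that of Section \ref{sec:beta}. Section \ref{sec:alt} applies the results to the close alternatives of \cite{EH} and to alternatives with infinite variance.

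\section{Exact Bahadur efficiency}\label{sec:EBE}

Let $p_n$ be the $p$-value of the test, that is, the function $x\mapsto\PP_0(T_{n,\beta}\ge x)$ evaluated at the observed statistic. The test has {\em exact slope} $c_\beta(P)\in[0,\infty]$ at $P$ if
\[
-\frac2n\log p_n\longrightarrow c_\beta(P)\quad\text{almost surely under }P .
\]
If the slope is positive and finite, the sample size needed for a given power at level $\alpha$ is asymptotically $2\log(1/\alpha)/c_\beta(P)$ as $\alpha\to0$. Write $H(\nu|\mu)$ for the Kullback--Leibler information. No test has a slope larger than $2H(P|\mathcal N)$, where $H(P|\mathcal N)=\inf_{Q\in\mathcal N}H(P|Q)$. The ratio of the slope to this bound is the {\em exact efficiency}, and a test that attains the bound is {\em Bahadur optimal} at $P$. For these facts, see \cite{BA,NI}. If $P$ has finite second moments, the infimum is attained at the normal law with the same mean and covariance matrix.

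Probability measures on $\R^d$ carry the weak topology, metrized by the bounded Lipschitz distance. Let $\widehat\nu$ be the characteristic function of $\nu$, and put
\begin{align}
D_\beta(\nu)&=\int|\widehat\nu(t)-\widehat\gamma(t)|^2\varphi_\beta(t)\dd t\nonumber\\
&=\E\,\e^{-\beta^2|Y-Y'|^2/2}-\frac{2}{(1+\beta^2)^{d/2}}\,\E\exp\Big(\!-\frac{\beta^2|Y|^2}{2(1+\beta^2)}\Big)+\frac1{(1+2\beta^2)^{d/2}},\label{closed}
\end{align}
where $Y,Y'$ are independent with law $\nu$. The functional $D_\beta$ is continuous, invariant under orthogonal maps, and zero only at $\gamma$. If $L_n$ is the empirical distribution of $Y_{n,1},\ldots,Y_{n,n}$, then $T_{n,\beta}=nD_\beta(L_n)$.

Let $\M$ be the set of all laws $\nu$ with mean zero whose covariance matrix $\Sigma_\nu$ exists and is such that $\I-\Sigma_\nu$ is positive semidefinite. This set is convex and contains $L_n$. It is compact, by tightness, uniform integrability of $|x|$ and Fatou's lemma. For $\nu\in\M$ define
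\begin{equation}\label{defJ}
J(\nu)=H(\nu|\gamma)+\tfrac12\tr(\I-\Sigma_\nu)=h(\gamma)-h(\nu).
\end{equation}
Here $h(\nu)=-\int g\log g$ if $\nu$ has a density $g$, and $h(\nu)=-\infty$ otherwise. The entropy $h$ is concave, so $J$ is convex, and $J$ vanishes only at $\gamma$. With $\gamma_a={\rm N}(0,a\I)$, a direct calculation gives
\begin{equation}\label{Ja}
H(\nu|\gamma_a)-\frac d2\log a+\frac d2\Big(1-\frac1a\Big)=J(\nu)-\frac1{2a}\tr(\I-\Sigma_\nu).
\end{equation}
The left-hand side is lower semicontinuous in $\nu$, and it increases to $J(\nu)$ as $a\to\infty$. Hence $J$ is lower semicontinuous on $\M$. Our large deviation function will be
\begin{equation}\label{deff}
f_\beta(\ell)=\min\{J(\nu):\nu\in\M,\ D_\beta(\nu)\ge\ell\},\qquad\ell\ge0,
\end{equation}
with $\min\emptyset=\infty$.

Finally, let $\HH$ be the real Hilbert space $L^2(\varphi_\beta(t){\rm d}t)$, and let $\mathcal K$ be the integral operator on $\HH$ with kernel
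\[
K(s,t)=\e^{-|s-t|^2/2}-\Big(1+s^\top t+\frac{(s^\top t)^2}{2}\Big)\e^{-(|s|^2+|t|^2)/2}.
\]
This is the covariance operator found in \cite{HW}. It is compact, positive semidefinite and not zero, and $\lambda_\beta$ denotes its largest eigenvalue.

\section{Almost sure limit of $T_{n,\beta}/n$}\label{sec:limit}

The vectors $a$ with $\E(a^\top X)^2<\infty$ form a subspace of $\R^d$, of dimension $r$, say. Hence some non-singular affine image of $X$ has the form $(U,W)$, where $U\in\R^r$ has mean zero and unit covariance matrix, and $\E(a^\top W)^2=\infty$ for each non-zero $a\in\R^{d-r}$. Let $P^\circ\in\M$ be the law of $(U,0)$. It is unique up to an orthogonal map. If $\E|X|^2<\infty$, it is the law of the standardized vector, and $H(P|\mathcal N)=J(P^\circ)$.

The following result extends Theorem 3.1 of \cite{EH}, which treats $d=r=1$. For $r<d$ it adds the value of the limit to the consistency theorem of \cite{CS}.

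\begin{theorem}\label{thm:limit}
For each alternative $P$, we have almost surely
\[
\frac{T_{n,\beta}}n\longrightarrow b_\beta(P):=D_\beta(P^\circ)>0 .
\]
\end{theorem}

\begin{proof}
The limit is positive because $P^\circ\ne\gamma$. For any sample with invertible $S_n$,
\begin{equation}\label{Delta}
\Delta_n^2:=\frac1n\sum_{j=1}^n|X_j-Y_{n,j}|^2=|\overline X_n|^2+\tr\big((S_n^{1/2}-\I)^2\big).
\end{equation}
The distance between $L_n$ and the empirical distribution $P_n$ of the sample is at most $\Delta_n$. By invariance we may assume $X=(U,W)$. All limits below hold almost surely, and we use that $P_n\to P$. If $r=d$, then $\Delta_n\to0$, so $L_n\to P^\circ$ and we are done.

Let $r<d$. Denote by $\widetilde U_j$ and $\widetilde W_j$ the scaled residuals of the two blocks, computed separately. By \eqref{Delta}, $n^{-1}\sum_j|\widetilde U_j-U_j|^2\to0$. Let $\omega_n$ be the smallest eigenvalue of the sample covariance matrix of $W_1,\ldots,W_n$, with unit eigenvector $a_n$. Along any subsequence on which $a_n\to a$, and for each $c>0$,
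\[
\liminf\omega_n=\liminf\frac1{2n^2}\sum_{j,k}\big(a_n^\top(W_j-W_k)\big)^2\ge\frac12\E\min\big\{c,(a^\top(W_1-W_2))^2\big\}.
\]
Since $\E(a^\top W-y)^2=\infty$ for each real $y$, the right-hand side tends to infinity with $c$. Thus $\omega_n\to\infty$. The $\widetilde W_j$ are centred, so the Cauchy--Schwarz inequality yields
\[
\frac1n\sum_j|\widetilde W_j|\le\frac1{n^2}\sum_{j,k}|\widetilde W_j-\widetilde W_k|
\le\frac c{\sqrt{\omega_n}}+\Big(\frac{2d}{n^2}\sum_{j,k}{\bf 1}\{|W_j-W_k|\ge c\}\Big)^{1/2}.
\]
Letting $n\to\infty$ and then $c\to\infty$, we get $n^{-1}\sum_j|\widetilde W_j|\to0$. In the same order of limits, the right-hand side of
\[
\Big\|\frac1n\sum_j\widetilde U_j\widetilde W_j^\top\Big\|\le\frac cn\sum_j|\widetilde W_j|+\Big(\frac dn\sum_j\big|\widetilde U_j-U_j{\bf 1}\{|U_j|\le c\}\big|^2\Big)^{1/2}
\]
tends to zero. Hence the vectors $(\widetilde U_j,\widetilde W_j)$, $j\le n$, have sample mean zero, their sample covariance matrix tends to $\I$, and their empirical distribution tends to $P^\circ$. By \eqref{Delta}, the empirical distribution of their scaled residuals also tends to $P^\circ$. These vectors are a non-singular affine image of $X_1,\ldots,X_n$, so they give the same value of $T_{n,\beta}$.
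\end{proof}

We can now put $c^*_\beta(P)=b_\beta(P)/\lambda_\beta$ for every alternative.

\section{Large deviations and exact slopes}\label{sec:LD}

We start with a large deviation principle for $L_n$. For residuals that are scaled but not centred, it is due to Ben Arous, Dembo and Guionnet \cite{BDG} if $d=1$, and to Kim and Ramanan \cite[Theorem 2.8]{KR} in general. We derive the centred version from Sanov's theorem in the following form (see \cite[Section 6.2]{DZ}): the function $H(\cdot|\mu)$ has compact level sets, and for i.i.d.\ observations with law $\mu$ and closed $F$ one has $\limsup n^{-1}\log\PP(P_n\in F)\le-\inf_FH(\cdot|\mu)$.

\begin{proposition}\label{prop:LDP}
If $F$ is closed and $G$ is open in $\M$, then
\[
\limsup_{n\to\infty}\frac1n\log\PP_0(L_n\in F)\le-\inf_FJ,\qquad
\liminf_{n\to\infty}\frac1n\log\PP_0(L_n\in G)\ge-\inf_GJ .
\]
\end{proposition}

\begin{proof}
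We use the classical fact that $L_n$ is independent of $(\overline X_n,S_n)$ under $\PP_0$. Indeed, multiply the $n\times d$ data matrix by an independent Haar distributed element of the group of orthogonal $n\times n$ matrices that fix $(1,\ldots,1)^\top$. This changes neither the law of the data nor $(\overline X_n,S_n)$, and the group acts transitively on the possible residual matrices.

Fix $\eps>0$ and $a>1$. Let $A_n$ be the event that $\Delta_n\le\eps$ and $\sum_j|X_j|^2\ge n(d-\eps)$. It depends only on $(\overline X_n,S_n)$, and $\PP_0(A_n)\to1$. On $A_n$, the density of $\gamma^{\otimes n}$ with respect to $\gamma_a^{\otimes n}$ is at most $a^{nd/2}\exp(-\frac n2(1-\frac1a)(d-\eps))$. Therefore
\[
\PP_0(L_n\in F)\,\PP_0(A_n)\le a^{nd/2}\exp\Big(-\frac n2\Big(1-\frac1a\Big)(d-\eps)\Big)\,\gamma_a^{\otimes n}(P_n\in F^\eps),
\]
where $F^\eps$ is the closed $\eps$-neighbourhood of $F$ among all probability measures. Apply Sanov's theorem and let $\eps\to0$. By compactness of the level sets, $\inf_{F^\eps}H(\cdot|\gamma_a)\to\inf_FH(\cdot|\gamma_a)$. In view of \eqref{Ja}, the upper limit in question is at most $-\inf_FJ+d/(2a)$. Now let $a\to\infty$.

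For the lower bound, take $\nu\in G$ with $J(\nu)<\infty$. The mixture
\[
(1-\eps)\nu+\eps\,{\rm N}\big(0,\Sigma_\nu+\eps^{-1}(\I-\Sigma_\nu)\big)
\]
has covariance matrix $\I$ and lies in $G$ for small $\eps$. Its second component has entropy at least $h(\gamma)$, so by concavity its $J$-value is at most $(1-\eps)J(\nu)$. We may thus assume $\Sigma_\nu=\I$, so that $J(\nu)=H(\nu|\gamma)$. For i.i.d.\ observations with law $\nu$, \eqref{Delta} and the law of large numbers show that the event
\[
\Big\{L_n\in G,\ \sum_{j=1}^n\log\frac{{\rm d}\nu}{{\rm d}\gamma}(X_j)\le n(J(\nu)+\eps)\Big\}
\]
has probability tending to one. Hence $\PP_0(L_n\in G)\ge(1-o(1))\,\e^{-n(J(\nu)+\eps)}$ for each $\eps>0$.
\end{proof}

To obtain matching bounds for $T_{n,\beta}$ at every level, we have to exclude jumps of $f_\beta$. This is done by the next lemma.

\begin{lemma}\label{lem:nomax}
Suppose that $\nu\in\M$ has a density. Then there are $\nu_1,\nu_2,\ldots\in\M$ such that $D_\beta(\nu_k)>D_\beta(\nu)$ for each $k$ and, if $J(\nu)<\infty$, $J(\nu_k)\to J(\nu)$.
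\end{lemma}

\begin{proof}
The space $L^\infty(\nu)$ has infinite dimension. It therefore contains some $\psi\ne0$ with $|\psi|\le1$ that is orthogonal in $L^2(\nu)$, that is, under integration against $\nu$, to all polynomials of degree at most two. For $|\eps|<1$, the measure $\nu^\eps=(1+\eps\psi)\nu$ lies in $\M$ and has covariance matrix $\Sigma_\nu$. By uniqueness of Fourier transforms,
\[
D_\beta(\nu^\eps)+D_\beta(\nu^{-\eps})-2D_\beta(\nu)=2\eps^2\int|\widehat{\psi\nu}(t)|^2\varphi_\beta(t)\dd t>0,\qquad\eps\ne0 .
\]
So one of the two measures $\nu^{\pm1/(k+1)}$ can serve as $\nu_k$. If $J(\nu)<\infty$, then $\log({\rm d}\nu/{\rm d}\gamma)$ is $\nu$-integrable, and $H(\nu^\eps|\gamma)\to H(\nu|\gamma)$ as $\eps\to0$ by dominated convergence.
\end{proof}

\begin{theorem}\label{thm:main}
Let $d\ge1$ and $\beta>0$, and put $\ell_\beta=\max_\M D_\beta$.
\begin{itemize}
\item[\rm(a)] The function $f_\beta:[0,\infty)\to[0,\infty]$ is continuous, and $f_\beta(0)=0$. It is finite and strictly increasing on $[0,\ell_\beta)$ and infinite on $[\ell_\beta,\infty)$.
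\item[\rm(b)] If $x_n/n\to\ell\in[0,\infty)$, then $n^{-1}\log\PP_0(T_{n,\beta}\ge x_n)\to-f_\beta(\ell)$.
\item[\rm(c)] At each alternative $P$, the test has the exact slope
\[
c_\beta(P)=2f_\beta\big(b_\beta(P)\big)>0 .
\]
The slope is finite if $\E|X|^2<\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Clearly $f_\beta$ is non-decreasing and $f_\beta(0)=0$. Since $J$ vanishes only at $\gamma$ and the minimum in \eqref{deff} is attained, $f_\beta(\ell)>0$ for $\ell>0$.

Suppose $\ell_k\uparrow\ell$ and $\lim f_\beta(\ell_k)<\infty$. Any limit point $\nu$ of minimizers for $\ell_k$ satisfies $D_\beta(\nu)\ge\ell$ and $J(\nu)\le\lim f_\beta(\ell_k)$. This proves left continuity. If $f_\beta(\ell)<\infty$, we apply Lemma \ref{lem:nomax} to a minimizer and obtain $f_\beta(\ell+)=f_\beta(\ell)$ as well as $\ell<\ell_\beta$. If $f_\beta(\ell)=\infty$, right continuity is trivial.

Conversely, let $\ell<\ell_\beta$, and let $Y$ have a law that maximizes $D_\beta$ on $\M$. Let $Z$ be independent of $Y$ with law $\gamma$. The law of $\sqrt{1-\eps}\,Y+\sqrt\eps\,Z$ belongs to $\M$, has $J\le-\frac d2\log\eps$, and has $D_\beta>\ell$ for small $\eps$. So $f_\beta(\ell)<\infty$.

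For $0\le a<1$ we have $D_\beta(a\nu+(1-a)\gamma)=a^2D_\beta(\nu)$ and $J(a\nu+(1-a)\gamma)\le aJ(\nu)$. Hence $f_\beta(a^2\ell)\le af_\beta(\ell)$ for $\ell<\ell_\beta$, which gives strict monotonicity.

(b) Apply Proposition \ref{prop:LDP} to $F=\{D_\beta\ge\ell\}$ and $G=\{D_\beta>\ell\}$. The two infima are $f_\beta(\ell)$ and $f_\beta(\ell+)$, which agree by (a). This settles the case $x_n=n\ell$. The general case follows from monotonicity of the probability in $x_n$ and continuity of $f_\beta$.

(c) The formula follows from (b) and Theorem \ref{thm:limit}. If $\E|X|^2<\infty$, then $P^\circ$ has a density, so $b_\beta(P)<\ell_\beta$ by Lemma \ref{lem:nomax}.
\end{proof}

By strict monotonicity, each minimizer in \eqref{deff} satisfies $D_\beta(\nu)=\ell$ if $\ell<\ell_\beta$.

\section{Local Bahadur slopes}\label{sec:local}

In this section $d$ and $\beta$ are fixed, all constants depend only on them, and $\lambda=\lambda_\beta$. For $x\in\R^d$, let $\Psi(x)\in\HH$ be the function $t\mapsto\cos(t^\top x)+\sin(t^\top x)$, and put $m(\nu)=\int\Psi\dd(\nu-\gamma)$. Since $\varphi_\beta$ is even,
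\[
\langle\Psi(x),\Psi(y)\rangle=\e^{-\beta^2|x-y|^2/2},\qquad D_\beta(\nu)=\|m(\nu)\|^2 .
\]
Let $\Q\subset L^2(\gamma)$ be the space of polynomials of degree at most two, and let $\Pi$ be the orthogonal projection onto $\Q$. For $z\in\HH$ set
\[
u_z(x)=\langle z,\Psi(x)\rangle,\qquad v_z=u_z-\Pi u_z,\qquad\sigma(z)=\int v_z^2\dd\gamma,\qquad\tau(z)=\int v_z^3\dd\gamma .
\]
Then $|u_z|\le\|z\|$ and $|v_z(x)|\le C\|z\|(1+|x|^2)$. For fixed $t$, the projection of $x\mapsto\Psi(x)(t)$ is
\[
\e^{-|t|^2/2}\Big(1+t^\top x-\frac{(t^\top x)^2-|t|^2}2\Big).
\]
The inner product in $L^2(\gamma)$ of the two projections belonging to $s$ and $t$ is the term subtracted in $K(s,t)$, and that of the unprojected functions is $\e^{-|s-t|^2/2}$. Consequently $\sigma(z)=\langle\mathcal Kz,z\rangle$.

We first solve the linear version of \eqref{deff} by exponential tilting, in the manner of Csisz\'ar \cite{CZ}.

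\begin{lemma}\label{lem:tilt}
There is $\theta_0>0$ with the following property. For $\|z\|\le\theta_0$ there is $q_z\in\Q$, depending continuously on $z$, such that $\nu_z=\exp(v_z+q_z)\gamma$ is a probability measure with mean zero and covariance matrix $\I$. With $\Lambda(z)=-\int q_z\dd\gamma$, we have
\begin{equation}\label{dual}
J(\nu)\ge\langle z,m(\nu)\rangle-\Lambda(z),\qquad\nu\in\M,
\end{equation}
with equality if and only if $\nu=\nu_z$. Uniformly in $\|w\|=1$, as $\theta\downarrow0$,
\begin{align}
\Lambda(\theta w)&=\tfrac12\theta^2\sigma(w)+\tfrac16\theta^3\tau(w)+O(\theta^4),\label{expL}\\
\langle w,m(\nu_{\theta w})\rangle&=\theta\sigma(w)+O(\theta^2).\label{expm}
\end{align}
\end{lemma}

\begin{proof}
Near the origin of $\HH\times\Q$ we have $|v_z(x)+q(x)|\le(1+|x|^2)/8$. By dominated convergence, $\Gamma(z,q)=\Pi(\e^{v_z+q}-1)$ is a smooth map into $\Q$ there. At the origin, $\Gamma=0$, the derivative in $q$ is the identity, and the derivative in $z$ vanishes. The implicit function theorem gives a smooth solution $q_z$ of $\Gamma(z,q_z)=0$ with $\|q_z\|=O(\|z\|^2)$. The equation says that $\nu_z$ and $\gamma$ have the same moments up to order two. In particular,
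\begin{equation}\label{mz}
\langle w,m(\nu_z)\rangle=\int v_w\dd\nu_z,\qquad J(\nu_z)=\int(v_z+q_z)\dd\nu_z=\langle z,m(\nu_z)\rangle-\Lambda(z).
\end{equation}

The Lebesgue density of $\nu_z$ has the form $\exp(u_z(x)+a+b^\top x-x^\top Bx)$ with a symmetric matrix $B$. Since it is integrable and $u_z$ is bounded, $B$ is positive definite. For $\nu\in\M$,
\[
H(\nu|\nu_z)=-h(\nu)-\int u_z\dd\nu-a+\tr(B\Sigma_\nu).
\]
Subtracting the same identity for $\nu=\nu_z$ and using \eqref{defJ} and \eqref{mz}, we obtain
\[
J(\nu)-\langle z,m(\nu)\rangle+\Lambda(z)=H(\nu|\nu_z)+\tr\big(B(\I-\Sigma_\nu)\big).
\]
Both terms on the right are non-negative. This proves \eqref{dual} and the statement on equality.

Finally, put $y=\theta v_w+q_{\theta w}$, so that $|y(x)|\le C\theta(1+|x|^2)$. Taylor's formula and the orthogonality of $v_w$ to $\Q$ give
\[
0=\int(\e^y-1)\dd\gamma=\int q_{\theta w}\dd\gamma+\tfrac12\theta^2\sigma(w)+\tfrac16\theta^3\tau(w)+O(\theta^4)
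\]
and $\int v_w\e^y\dd\gamma=\theta\sigma(w)+O(\theta^2)$. These are \eqref{expL} and \eqref{expm}.
\end{proof}

Let $\mathcal E$ be the unit sphere of the eigenspace of $\mathcal K$ that belongs to $\lambda$, and define
\[
\kappa_\beta=\lambda^{-3/2}\max_{w\in\mathcal E}\tau(w).
\]
Since $\tau(-w)=-\tau(w)$, we have $\kappa_\beta\ge0$. If the eigenspace consists of odd functions, then $\kappa_\beta=0$.

\begin{theorem}\label{thm:local}
As $\ell\downarrow0$,
\begin{equation}\label{expf}
2f_\beta(\ell)=\frac\ell\lambda-\frac{\kappa_\beta}3\Big(\frac\ell\lambda\Big)^{3/2}+O(\ell^2).
\end{equation}
Thus there are constants $C,\eps_0>0$ such that every alternative with $c^*_\beta(P)\le\eps_0$ satisfies
\[
\Big|c_\beta(P)-c^*_\beta(P)+\frac{\kappa_\beta}3\,c^*_\beta(P)^{3/2}\Big|\le C\,c^*_\beta(P)^2 .
\]
\end{theorem}

\begin{proof}
Write $\tau^*=\kappa_\beta\lambda^{3/2}$, and choose $w\in\mathcal E$ with $\tau(w)=\tau^*$. By \eqref{expm} and the intermediate value theorem, for small $\ell$ there is $\theta=\sqrt\ell/\lambda+O(\ell)$ with $\langle w,m(\nu_{\theta w})\rangle=\sqrt\ell$. Then $D_\beta(\nu_{\theta w})\ge\ell$, and \eqref{mz} and \eqref{expL} give
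\[
f_\beta(\ell)\le\theta\sqrt\ell-\Lambda(\theta w)
=\frac\ell{2\lambda}-\frac\lambda2\Big(\theta-\frac{\sqrt\ell}\lambda\Big)^2-\frac{\tau^*\theta^3}6+O(\ell^2)
=\frac\ell{2\lambda}-\frac{\tau^*\ell^{3/2}}{6\lambda^3}+O(\ell^2).
\]

For the reverse inequality, let $w$ be any unit vector and $\delta$ its distance from $\mathcal E$. The component of $w$ orthogonal to the eigenspace has squared norm at least $\delta^2/2$. Since $\lambda$ is isolated in the spectrum, $\sigma(w)\le\lambda-C_1\delta^2$ with $C_1>0$. The cubic form $\tau$ is bounded, hence Lipschitz on the unit ball, so $\tau(w)\le\tau^*+C_2\delta$. The maximum over $\delta$ of $-C_1\theta^2\delta^2/2+C_2\theta^3\delta/6$ is $O(\theta^4)$. Therefore \eqref{expL} implies
\[
\sup_{\|w\|=1}\Lambda(\theta w)\le\tfrac12\lambda\theta^2+\tfrac16\tau^*\theta^3+O(\theta^4).
\]
Let $\nu$ be a minimizer in \eqref{deff}. With $w=m(\nu)/\sqrt\ell$ and $\theta=\sqrt\ell/\lambda$, \eqref{dual} yields
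\begin{equation}\label{lowerw}
f_\beta(\ell)\ge\frac\ell\lambda-\Lambda(\theta w)\ge\frac\ell{2\lambda}-\frac{\tau^*\ell^{3/2}}{6\lambda^3}-O(\ell^2).
\end{equation}
This proves \eqref{expf}. The second assertion follows from Theorem \ref{thm:main}.
\end{proof}

The test is Bahadur optimal at an alternative with finite second moments precisely when $P^\circ$ is a minimizer in \eqref{deff} for $\ell=b_\beta(P)$. A minimizer is of this form only if its covariance matrix is $\I$. We show that this is the case for small $\ell$.

\begin{theorem}\label{thm:opt}
There is $\ell_0>0$ such that, for each $\ell\in(0,\ell_0)$, some alternative $P$ with finite second moments satisfies
\[
b_\beta(P)=\ell\qquad\text{and}\qquad c_\beta(P)=2H(P|\mathcal N).
\]
For each such $P$, the density $g$ of $P^\circ$ solves
\[
\log g(x)=q(x)+\xi\int\e^{-\beta^2|x-y|^2/2}\big(g(y)-\varphi(y)\big)\dd y
\]
with some $q\in\Q$ and $\xi>0$.
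\end{theorem}

\begin{proof}
Let $\nu$ be any minimizer and $w=m(\nu)/\sqrt\ell$. The first inequality in \eqref{lowerw}, together with \eqref{expL} and \eqref{expf}, shows that $\sigma(w)\ge\lambda-O(\sqrt\ell)\ge\lambda/2$ for small $\ell$. By \eqref{expm}, there is $\theta\in(0,3\sqrt\ell/\lambda]$ with $\langle w,m(\nu_{\theta w})\rangle=\sqrt\ell$. Hence
\[
J(\nu)=f_\beta(\ell)\le J(\nu_{\theta w})=\theta\sqrt\ell-\Lambda(\theta w)=\langle\theta w,m(\nu)\rangle-\Lambda(\theta w).
\]
So equality holds in \eqref{dual}, and $\nu=\nu_{\theta w}$. In particular, $\nu$ is a standardized alternative with $H(\nu|\mathcal N)=J(\nu)=f_\beta(\ell)$. The integral equation holds with $\xi=\theta/\sqrt\ell$, because $\sqrt\ell\,u_w(x)=\int\langle\Psi(x),\Psi(y)\rangle\,(\nu-\gamma)({\rm d}y)$.
\end{proof}

\section{Extreme values of the tuning parameter}\label{sec:beta}

We now fix an alternative with $\E|X|^2<\infty$ and let $\beta$ vary. We write $b_\beta$, $c_\beta$ and $c_\beta^*$ without the argument $P$. The lower bounds rest on the standard entropy inequality
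\begin{equation}\label{entr}
\int\psi\dd(\nu-\gamma)\le H(\nu|\gamma)+\int(\e^\psi-1-\psi)\dd\gamma,\qquad\psi\in L^1(\nu)\cap L^1(\gamma).
\end{equation}
It follows by integrating $y\psi\le y\log y-y+\e^\psi$ with $y={\rm d}\nu/{\rm d}\gamma$.

Define $\varrho>\sqrt3$ by
\begin{equation}\label{rho}
\varrho^2=3+4\max_{y>0}\frac{2-\e^{-y/2}(2+y+y^2)}{y^2}.
\end{equation}
The quotient tends to $-3/4$ as $y\to0$, and to zero through positive values as $y\to\infty$. So the maximum exists and is positive. Numerically, $\varrho\approx1.746$. If $\E|X|^3<\infty$ and $Y,Y'$ are independent with law $P^\circ$, put
\[
{\rm sk}(P)=2\,\E(Y^\top Y')^3+3\,\E\big(|Y|^2|Y'|^2\,Y^\top Y'\big).
\]
For $d=1$ this equals $5(\E Y^3)^2$. The sample version of this measure of skewness appears in Henze \cite{HE} as a rescaled limit of $T_{n,\beta}$ for $\beta\to0$.

\begin{theorem}\label{thm:small}
As $\beta\to0$, we have $c_\beta\to0$. If $\E|X|^3<\infty$ and ${\rm sk}(P)>0$, then
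\[
c_\beta\sim\frac1\varrho\sqrt{\frac{{\rm sk}(P)}3}\;\beta,\qquad\text{whereas}\qquad\liminf_{\beta\to0}c^*_\beta>0 .
\]
\end{theorem}

\begin{proof}
Let $\|\cdot\|_\gamma$ be the norm of the complex space $L^2(\gamma)$. Substituting $t=\beta s$ gives $D_\beta(\nu)^{1/2}=\|\widehat\nu(\beta\,\cdot)-\widehat\gamma(\beta\,\cdot)\|_\gamma$. Put
\[
R_x(s)=\e^{\ii s^\top x}-1-\ii s^\top x+\tfrac12(s^\top x)^2 .
\]
With $\zeta=s^\top x$ we have $|R_x(s)|^2=\zeta^4/4+2+(\zeta^2-2)\cos\zeta-2\zeta\sin\zeta$. Hence, with $y=|x|^2$,
\[
\|R_x\|_\gamma^2=\tfrac34y^2+2-\e^{-y/2}(2+y+y^2).
\]
By \eqref{rho} and the bound $|R_x(s)|\le|\zeta|^3/6$, it follows that
\begin{equation}\label{Rbound}
\|R_x\|_\gamma\le\min\big\{\tfrac12\varrho|x|^2,\,|x|^3\big\},
\end{equation}
and $\|R_{x_0}\|_\gamma=\frac12\varrho|x_0|^2$ for some $x_0\ne0$. For $\nu\in\M$,
\begin{equation}\label{decomp}
\widehat\nu(\beta s)-\widehat\gamma(\beta s)=\int R_{\beta x}(s)\,(\nu-\gamma)({\rm d}x)+\frac{\beta^2}2\,s^\top(\I-\Sigma_\nu)s .
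\end{equation}

{\em The size of $b_\beta$.} For $\nu=P^\circ$ the last term of \eqref{decomp} vanishes. By \eqref{Rbound} and dominated convergence, $\sqrt{b_\beta}=o(\beta^2)$. If $\E|X|^3<\infty$, we use that $\beta^{-3}R_{\beta x}(s)\to-\ii(s^\top x)^3/6$ and obtain
\begin{equation}\label{bsmall}
\frac{b_\beta}{\beta^6}\longrightarrow\frac1{36}\int\big(\E(s^\top Y)^3\big)^2\gamma({\rm d}s)=\frac{{\rm sk}(P)}{12},
\end{equation}
since $\int(s^\top y)^3(s^\top y')^3\gamma({\rm d}s)=6(y^\top y')^3+9|y|^2|y'|^2y^\top y'$.

{\em Upper bound.} For $\eps\in(0,1)$ put $p=\eps\beta^2/|x_0|^2$ and $a=x_0/\beta$. Let $\nu$ be the law of $Z+(N-p)a$, where $N$ is Poisson with mean $p$, and $Z$ is independent of $N$ with law ${\rm N}(0,\I-paa^\top)$. Then $\nu\in\M$. By concavity, $h(\nu)$ is at least the entropy of $Z$. Moreover, $\widehat\nu(\beta s)=\widehat\gamma(\beta s)\exp(pR_{x_0}(s))$. Thus $p^{-1}(\widehat\nu-\widehat\gamma)(\beta s)\to R_{x_0}(s)$ as $\beta\to0$, however $\eps$ depends on $\beta$. With Fatou's lemma we get
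\begin{equation}\label{poisson}
2J(\nu)\le-\log(1-\eps),\qquad D_\beta(\nu)^{1/2}\ge(1-o(1))\,\tfrac12\varrho\,\eps\beta^2 .
\end{equation}
Fix $\eta>0$ and choose $\eps=2(1+\eta)\sqrt{b_\beta}/(\varrho\beta^2)$, which tends to zero. Then $D_\beta(\nu)\ge b_\beta$ for small $\beta$. As $\eta$ is arbitrary,
\begin{equation}\label{upsmall}
c_\beta\le(1+o(1))\frac{2\sqrt{b_\beta}}{\varrho\beta^2}\longrightarrow0 .
\end{equation}

{\em Lower bound.} Fix $\theta\in(0,1/\varrho)$ and let $\nu\in\M$. For a suitable unit vector $w\in L^2(\gamma)$, the norm of the integral in \eqref{decomp} equals $\beta^2\int u\dd(\nu-\gamma)$, where $u(x)=\beta^{-2}{\rm Re}\langle w,R_{\beta x}\rangle_\gamma$. By \eqref{Rbound}, $|u(x)|\le\min\{\varrho|x|^2/2,\beta|x|^3\}$. Hence
\[
\int(\e^{\theta u}-1-\theta u)\dd\gamma\le\frac{\theta^2\beta^2}2\int|x|^6\e^{\theta\varrho|x|^2/2}\gamma({\rm d}x)=:C_\theta\beta^2<\infty .
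\]
Diagonalizing $\I-\Sigma_\nu$ shows that the last term of \eqref{decomp} has norm at most $\frac12\sqrt3\,\beta^2\tr(\I-\Sigma_\nu)$. Since $\theta\sqrt3<1$, \eqref{entr} gives
\[
\theta\beta^{-2}D_\beta(\nu)^{1/2}\le H(\nu|\gamma)+C_\theta\beta^2+\tfrac12\tr(\I-\Sigma_\nu)=J(\nu)+C_\theta\beta^2 .
\]
Thus $c_\beta\ge2\theta\beta^{-2}\sqrt{b_\beta}-2C_\theta\beta^2$ for each $\theta<1/\varrho$. Together with \eqref{bsmall} and \eqref{upsmall}, this proves the asymptotic formula for $c_\beta$.

{\em The approximate slope.} The function $t\mapsto\Psi(x)(t)-1-t^\top x+(t^\top x)^2/2$ has norm $\|R_{\beta x}\|_\gamma$ in $\HH$. So for each unit vector $w\in\HH$, $u_w$ differs from an element of $\Q$ by at most $\beta^3|x|^3$. Therefore $\lambda_\beta=\sup_w\sigma(w)\le\beta^6\int|x|^6\dd\gamma$, and \eqref{bsmall} gives $\liminf c^*_\beta>0$.
\end{proof}

\begin{theorem}\label{thm:large}
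As $\beta\to\infty$,
\[
c_\beta\sim2\sqrt{b_\beta}\,\log\big(\beta^d\sqrt{b_\beta}\big),\qquad\liminf c^*_\beta>0,\qquad\frac{c_\beta}{c^*_\beta}\longrightarrow0 .
\]
If the density $g$ of $P^\circ$ is square integrable, then
\[
c_\beta\sim d\,(2\pi)^{d/4}\,\|g-\varphi\|_2\;\beta^{-d/2}\log\beta .
\]
\end{theorem}

\begin{proof}
Since $P^\circ$ has no atoms, \eqref{closed} shows that $b_\beta\to0$. By monotone convergence,
\begin{equation}\label{blarge}
\beta^db_\beta\longrightarrow(2\pi)^{-d/2}\int|\widehat{P^\circ}(t)-\widehat\gamma(t)|^2\dd t\in(0,\infty].
\end{equation}
Hence $y_\beta:=\beta^d\sqrt{b_\beta}\to\infty$. For a unit vector $w\in\HH$, Plancherel's theorem gives
\begin{equation}\label{planch}
\int u_w^2\dd\gamma\le(2\pi)^{-d/2}\int u_w^2(x)\dd x=(2\pi)^{d/2}\int w^2(t)\varphi_\beta^2(t)\dd t\le\beta^{-d}.
\end{equation}

{\em Lower bound.} We argue as in the proof of Bennett's inequality. Since $|u_w|\le1$, we have $\e^{\theta u_w}-1-\theta u_w\le\e^\theta u_w^2$ for $\theta>0$. For $\nu\in\M\setminus\{\gamma\}$, take $w=m(\nu)/\|m(\nu)\|$. Then \eqref{entr} and \eqref{planch} yield $J(\nu)\ge\theta D_\beta(\nu)^{1/2}-\e^\theta\beta^{-d}$. The choice $\theta=\log y_\beta$ gives
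\[
f_\beta(b_\beta)\ge\sqrt{b_\beta}\,(\log y_\beta-1).
\]

{\em Upper bound.} Fix $\eta>0$ and let $\mu={\rm N}(0,\eta\beta^{-2}\I)$. By \eqref{closed}, $D_\beta(\mu)\to(1+2\eta)^{-d/2}$, so $p:=(b_\beta/D_\beta(\mu))^{1/2}\to0$. For large $\beta$, the mixture $\nu=(1-p)\gamma+p\mu$ lies in $\M$, and $D_\beta(\nu)=b_\beta$. We have ${\rm d}\mu/{\rm d}\gamma\le\eta^{-d/2}\beta^d$, and $\int\log({\rm d}\nu/{\rm d}\gamma)\dd\gamma\le0$ by Jensen's inequality. Therefore
\[
f_\beta(b_\beta)\le J(\nu)\le p\log\big(1+p\,\eta^{-d/2}\beta^d\big)+\frac{pd}2\sim(1+2\eta)^{d/4}\sqrt{b_\beta}\,\log y_\beta .
\]
Letting $\eta\to0$ proves the first assertion.

By \eqref{planch}, $\lambda_\beta\le\beta^{-d}$. So $c^*_\beta\ge\beta^db_\beta$, which stays away from zero, and $c_\beta/c^*_\beta\le(2+o(1))\,y_\beta^{-1}\log y_\beta\to0$. If $g$ is square integrable, the limit in \eqref{blarge} is $(2\pi)^{d/2}\|g-\varphi\|_2^2$, and the last assertion follows.
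\end{proof}

The upper bounds show what the approximate slope misses. For small $\beta$, a normal sample produces a large value of the statistic most easily through a small fraction of outliers at distance of order $1/\beta$. For large $\beta$, it does so through a small cluster of width of order $1/\beta$. Neither event is visible in the limit null distribution.

\begin{corollary}
Suppose the alternative $P$ has finite second moments and a square integrable density. Then $\beta\mapsto c_\beta(P)$ attains its maximum on $(0,\infty)$.
\end{corollary}

\begin{proof}
The function is positive and tends to zero at both ends, so it suffices to prove continuity. We have $\sup_\M|D_{\beta'}-D_\beta|\le\eps:=4\int|\varphi_{\beta'}-\varphi_\beta|$, and $\eps\to0$ as $\beta'\to\beta$. Hence $f_\beta(b_\beta-2\eps)\le f_{\beta'}(b_{\beta'})\le f_\beta(b_\beta+2\eps)$ for $\beta'$ near $\beta$, and Theorem \ref{thm:main}(a) applies.
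\end{proof}

\section{Alternatives}\label{sec:alt}

Let $P_\vartheta$, $\vartheta\ne0$, be alternatives that converge to $\gamma$ as $\vartheta\to0$, weakly and with their first two moments. Then $b_\beta(P_\vartheta)\to0$, and Theorem \ref{thm:local} gives
\begin{equation}\label{equiv}
\lim_{\vartheta\to0}\frac{c_\beta(P_\vartheta)}{c^*_\beta(P_\vartheta)}=1 .
\end{equation}
No smoothness in $\vartheta$ is needed. From now on let $d=1$, and let $\Phi$ be the standard normal distribution function. By dominated convergence, \eqref{equiv} covers the close alternatives of \cite{EH,MMO,MNO}, which have the densities
\begin{itemize}
\item $(1+\vartheta)\Phi^\vartheta\varphi$ (Lehmann);
\item $\e^{-\vartheta(1-\Phi)}(1+\vartheta\Phi)\varphi$ and $(1-\vartheta\pi\cos(\pi\Phi))\varphi$ (Ley--Paindaveine);
\item $(1-\vartheta)\varphi+\vartheta g$, with $g$ the density of ${\rm N}(1,1)$, ${\rm N}(0.5,1)$ or ${\rm N}(0,0.5)$ (contamination).
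\end{itemize}
The quantities evaluated numerically in Table 2 of \cite{EH} and in Table 2 of \cite{MMO} are therefore local {\em exact} Bahadur efficiencies.

To carry over the comparison with the tests of \cite{MNO}, we need an upper bound for their slopes. Let $\mathcal U$ be a class of bounded functions that are continuous almost everywhere. Consider a statistic of the form
\[
V_n=\sup_{u\in\mathcal U}\int u\dd(L_n-\gamma),\qquad\text{and put}\qquad\sigma_{\mathcal U}^2=\sup_{u\in\mathcal U}\int(u-\Pi u)^2\dd\gamma .
\]

\begin{proposition}\label{prop:EDF}
If $0<\sigma_{\mathcal U}<\infty$, then, as $x\downarrow0$,
\[
\limsup_{n\to\infty}\Big(-\frac2n\log\PP_0(V_n\ge x)\Big)\le(1+o(1))\frac{x^2}{\sigma^2_{\mathcal U}} .
\]
\end{proposition}

\begin{proof}
Fix $a\in(0,\sigma_{\mathcal U})$. Since $\Q$ has finite dimension, the bounded functions in $\Q^\perp$ are dense in $\Q^\perp$. So there are $u\in\mathcal U$ and a bounded $\psi\in\Q^\perp$ with $\int\psi^2\dd\gamma=1$ and $\int u\psi\dd\gamma>a$. For small $x$, the measure $\nu=(1+x\psi/a)\gamma$ lies in $\M$, has unit variance, and satisfies $2J(\nu)=x^2/a^2+O(x^3)$ and $\int u\dd(\nu-\gamma)>x$. The last inequality persists in a neighbourhood of $\nu$, because $u$ is bounded and $\nu$-almost everywhere continuous. Apply the lower bound of Proposition \ref{prop:LDP} and let $a\uparrow\sigma_{\mathcal U}$.
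\end{proof}

The Kolmogorov--Smirnov statistic corresponds to the functions $\pm{\bf 1}_{(-\infty,y]}$, $y\in\R$, and its Watson--Darling variant to $\pm({\bf 1}_{(-\infty,y]}+\Phi)$. The square roots of the Cram\'er--von Mises, Watson and Anderson--Darling statistics are weighted $L^2$-norms. They take the form $V_n$ when the norm is written as a supremum of inner products with bounded, compactly supported functions of norm one. The functions $({\rm id}-\Pi){\bf 1}_{(-\infty,y]}$ have the inner products
\[
\Phi(\min(y,y'))-\Phi(y)\Phi(y')-\big(1+\tfrac12yy'\big)\varphi(y)\varphi(y'),
\]
which is the limiting covariance kernel in \cite[Theorem 2.1]{MNO}. Hence $\sigma^2_{\mathcal U}$ is the maximal variance of the limit process for the two supremum statistics, and the largest eigenvalue for the three integral statistics. If $V_n\to v(\vartheta)$ in probability under $P_\vartheta$, the approximate slope is thus $v(\vartheta)^2/\sigma^2_{\mathcal U}$.

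For each $x>v(\vartheta)$, the $p$-value of $V_n$ is at least $\PP_0(V_n\ge x)$ with probability tending to one. By Proposition \ref{prop:EDF}, the local exact efficiency of each of the five tests is at most its local approximate efficiency. (If an exact slope should not exist, this holds for the upper limit.) In view of \eqref{equiv}, {\em whenever the Epps--Pulley test beats one of these tests in local approximate efficiency, it also does so in local exact efficiency.} According to the tables in \cite{EH} and \cite{MNO}, which we have not recomputed, the test with $\beta=1$ beats all five at each of the above alternatives except the contamination with ${\rm N}(0,0.5)$.

We close with alternatives of infinite variance, such as the Cauchy law. Here the tuning parameter decides whether the $p$-value decays exponentially or faster.

\begin{proposition}
Let $d=1$ and $\E X^2=\infty$. Then $c_\beta(P)$ does not depend on $P$. It is finite for all sufficiently small $\beta$ and infinite for all sufficiently large $\beta$.
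\end{proposition}

\begin{proof}
Here $P^\circ$ is the point mass $\delta_0$, so $c_\beta(P)=2f_\beta(D_\beta(\delta_0))$. From $1-\e^{-t^2/2}\le t^2/2$ we get $D_\beta(\delta_0)^{1/2}\le\frac12\sqrt3\,\beta^2$. If we fix $\eps\in(\sqrt3/\varrho,1)$ in \eqref{poisson}, we see that $c_\beta(P)\le-\log(1-\eps)$ for small $\beta$.

For large $\beta$ we show that $D_\beta(\delta_0)=\ell_\beta$, which suffices by Theorem \ref{thm:main}(a). Let $Y,Y'$ be independent with law $\nu\in\M$, and put $\eta=\E\min\{1,(Y-Y')^2\}$. We claim that $\E\min\{1,Y^2\}\le34\eta$. This is clear if $\eta\ge1/4$. Otherwise choose $a$ with $\E\min\{1,(Y-a)^2\}\le\eta$. Splitting according to whether $|Y-a|\le1$, we obtain
\[
|a|\le\E|Y-a|\le\sqrt\eta+\sqrt{(1+a^2)\eta}\le2\sqrt\eta+|a|/2 .
\]
So $a^2\le16\eta$, and $\E\min\{1,Y^2\}\le2\eta+2a^2\le34\eta$, as claimed. Now use \eqref{closed} and the inequalities $\frac12\min\{1,y\}\le1-\e^{-y}\le\min\{1,y\}$ for $y\ge0$. For $\beta\ge\sqrt2$ they give
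\[
D_\beta(\nu)-D_\beta(\delta_0)\le-\frac\eta2+\frac{68\eta}\beta ,
\]
and the right-hand side is not positive if $\beta\ge136$.
\end{proof}

\end{document}
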